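Claude

*Autonomous unpublished manuscript*

# EXACT DUALITY RESULTS FOR SEMIDEFINITE PROGRAMS WITH FINITELY MANY CONSTRAINTS IN HILBERT SPACE

**ABSTRACT**

We study the minimization of a linear function over the positive trace class operators on an arbitrary Hilbert space, subject to $m$ linear equations. The data are bounded self-adjoint operators, and no constraint qualification is assumed. We construct an explicit exact dual, which carries the regularized duality of Luo, Sturm and Zhang and of Ramana beyond finite dimension. It arises from Ramana's dual when the identity blocks are replaced by one free, possibly unbounded, diagonal matrix. For a nonzero right hand side, $2(m-1)$ levels suffice, and in infinite dimension this number is optimal. We also prove that, on a separable infinite dimensional space, the feasible data form a $\Sigma^0_m$-complete set in the strong operator topology. Thus each equation adds exactly one quantifier to the feasibility problem. With countably many equations, no exact alternative with Borel constraints exists.

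KEY WORDS: Semidefinite programming, exact duality, regularization, trace class operators, Borel hierarchy.

AMS subject classification: 90C22, 90C46, 90C48, 03E15.

## 1 Introduction

A semidefinite program asks for the best positive semidefinite matrix in an affine space. When matrices are replaced by operators, the model covers optimization over quantum states with prescribed expectations. It then also covers every finite dimensional conic convex program, closed or not (Example 1).

Our object is the program

$$d^*=\inf\{B\bullet S \mid A_l\bullet S=c_l\ (l=1,\dots,m),\ S\in\mathcal T_+\}. \tag{D}$$

Here $\mathcal T_+$ is the cone of positive semidefinite trace class operators on a real or complex Hilbert space $\mathcal H$, the operators $B,A_1,\dots,A_m$ are bounded and self-adjoint, and $X\bullet S=\operatorname{tr}XS$. With $A(y)=\sum_l y_lA_l$, the Lagrangian partner of (D) is

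$$\inf\{c^{\mathrm T}y\mid B+A(y)\succeq0\}. \tag{P}$$

The labels and signs are those of Luo, Sturm and Zhang [13]. An *exact dual* of (D) should attain the value $-d^*$ whenever this is finite, and should certify infeasibility whenever it occurs. Program (P) may fail on both counts.

In finite dimension there are two remedies. The first is to regularize the cone, following Borwein and Wolkowicz [3]. Theorem 8 and Corollary 7 of [13] show that at most $m$ regularization steps lead to perfect duality. The resulting cone is known only implicitly. The second remedy is Ramana's dual [19], which is written directly from the data. It encodes regularization [13, 20], and for matrices of order $n$ it needs at most $\min\{n,m\}$ levels [13, Section 8]. Extended duals have since been found for homogeneous cones [17], nice cones [15], general closed cones [12], and within the class of second-order cone programs [5]. All these duals are finite dimensional.

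In infinite dimension, duality theorems usually assume interiority or closedness [1, 2, 8], or replace solutions by limits [4]. Lewis [10] removed the constraint qualification for problems with finitely many constraints, but his reduction requires a face to be found first. We know of no explicit exact dual for (D). Ramana's dual, read with bounded operators, can leave a gap with any number of levels (Example 2).

We prove the following results.

- Ramana's dual becomes exact in every Hilbert space if its identity blocks are replaced by a free diagonal matrix. For $c\ne0$, $2(m-1)$ levels suffice (Theorem 2), and in infinite dimension fewer levels do not (Theorem 3). For matrices, Theorem 2 returns the bound of [13].
- On $\ell^2$, feasibility with $m$ equations is $\Sigma^0_m$-complete (Theorem 4). Hence the number $m-1$ of regularization steps is optimal among all procedures that take successive limits and then test a closed system with $\sigma$-compact unknowns (Corollary 1).
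- With countably many equations, infeasibility has no complete system of Borel certificates (Theorem 5).

The nearest complexity result known to us is the $\Pi_2$-completeness theorem of Mousavi, Nezhadi and Yuen [14]. It concerns noncommutative polynomial optimization, whereas our problem is linear and has a fixed number of constraints.

Section 2 defines the new dual and gives examples. Section 3 carries out regularization in Hilbert space, and Section 4 expresses it by semidefinite constraints. Section 5 determines the complexity of feasibility. Section 6 contains closing remarks.

**Notation.** We fix an orthonormal basis $(e_j)_{j\in J}$ of $\mathcal H$, where $J$ may be uncountable. We write $u^*v$ for the inner product, $uv^*$ for a rank one operator, and $W^*$ for an adjoint. The kernel and image of $W$ are $\operatorname{Ker}W$ and $\operatorname{Img}W$. Projections are orthogonal. For a convex cone $\mathcal C\subseteq\mathbb R^m$, the dual cone, orthogonal complement and relative interior are $\mathcal C^*$, $\mathcal C^\perp$ and $\operatorname{rel}\mathcal C$.

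## 2 Terminologies and preliminaries

Every $S\in\mathcal T_+$ is a countable sum

$$S=\sum_n s_ns_n^*,\qquad \sum_n\|s_n\|^2<\infty,\qquad\text{and then}\qquad X\bullet S=\sum_n s_n^*Xs_n. \tag{1}$$

Let $N$ be a closed subspace with projection $P$. We say that $S$ is *carried by* $N$ if $S=PSP$, or equivalently if all $s_n$ lie in $N$. A bounded self-adjoint operator $X$ is *nonnegative on* $N$ if $PXP\succeq0$. These operators form a convex cone $\mathcal K(N)$. For $X\in\mathcal K(N)$, let

$$N[X]:=\{u\in N\mid u^*Xu=0\}.$$

**Lemma 1** *Let $X\in\mathcal K(N)$. Then $N[X]=N\cap\operatorname{Ker}PXP$. If $S\in\mathcal T_+$ is carried by $N$ and $X\bullet S=0$, then $S$ is carried by $N[X]$.*

**Proof:** For $u\in N$ we have $u^*Xu=\|(PXP)^{1/2}u\|^2$. This gives the first claim, and shows that every term of $X\bullet S$ in (1) is nonnegative. □

Let $U$ and $W$ be bounded operators, with $U$ self-adjoint, and let $g\in\mathbb R^J$ be arbitrary. We call $(U,W,g)$ *admissible* if

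$$\begin{bmatrix}U&W\\W^*&\operatorname{Diag}(g)\end{bmatrix}\succeq0,$$

meaning that all finite principal submatrices are positive semidefinite. Admissible triples form a convex cone, and increasing $g$ preserves admissibility.

**Lemma 2** *If $(U,W,g)$ is admissible, then $U\succeq0$ and*

$$|u^*We_j|^2\le g_j\,u^*Uu\qquad\text{for all }u\in\mathcal H,\ j\in J. \tag{2}$$

*In particular, $\operatorname{Ker}U\subseteq\operatorname{Ker}W^*$.*

**Proof:** For finitely supported $u$, restrict the block form to the vectors $(u,0)$ and $(0,e_j)$. The resulting $2\times2$ matrix is positive semidefinite, which gives $u^*Uu\ge0$ and (2). Both inequalities extend to all $u$ by continuity. □

For $r\ge0$, the *dual with $r$ levels* is the conic convex program

$$\begin{aligned}\inf\quad&c^{\mathrm T}y\\ \text{s.t.}\quad&B+A(y)+W_r+W_r^*\succeq0,\\ &U_i=A(y^i)+W_{i-1}+W_{i-1}^*,\quad c^{\mathrm T}y^i=0, &&i=1,\dots,r,\\ &\begin{bmatrix}U_i&W_i\\W_i^*&\operatorname{Diag}(g)\end{bmatrix}\succeq0, &&i=1,\dots,r,\end{aligned}\tag{R$_r$}$$

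where $W_0=0$. The unknowns are $y,y^i\in\mathbb R^m$, bounded operators $U_i,W_i$, and $g\in\mathbb R^J$. The last two lines are the *level constraints*.

With $I$ in place of $\operatorname{Diag}(g)$, this is Ramana's dual in the form (PRAM) of [13]. A variable lower right block appears already in Pataki's finite dimensional versions [15, 16]. What matters here is that this block may be unbounded.

**Lemma 3 (Weak duality)** *Feasible solutions of (D) and $(R_r)$ satisfy $B\bullet S+c^{\mathrm T}y\ge0$.*

**Proof:** Write $S$ as in (1). Suppose that $W_{i-1}^*s_n=0$ for all $n$, as holds for $i=1$. Then $U_i\bullet S=c^{\mathrm T}y^i=0$. Lemmas 1 and 2 give $U_is_n=0$ and hence $W_i^*s_n=0$. By induction $(W_r+W_r^*)\bullet S=0$. Now pair the first constraint with $S$. □

**Example 1** Consider $\inf\{b^{\mathrm T}x\mid a_l^{\mathrm T}x=c_l\ (l\le m),\ x\in\mathcal C\}$, where $\mathcal C\ni0$ is any convex cone in $\mathbb R^n$. Take

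$$J=\{x\in\mathcal C\mid\|x\|\le1\},\qquad A_l=\operatorname{Diag}(a_l^{\mathrm T}x)_{x\in J},\qquad B=\operatorname{Diag}(b^{\mathrm T}x)_{x\in J}.$$

A convex subset of $\mathbb R^n$ contains all convergent countable convex combinations of its points [22]. Hence $S\mapsto\sum_x S_{xx}x$ maps $\mathcal T_+$ onto $\mathcal C$, and the program is an instance of (D). Pollack [18] used the same fact to realize planar convex sets as numerical ranges.

**Example 2** The following is Gale's example [1, Section 3.4.2] after rescaling. Let $J=\{0,1,2,\dots\}$ and

$$A_1=\operatorname{Diag}(0,1,\tfrac12,\tfrac13,\dots),\qquad A_2=I,\qquad c=(0,1)^{\mathrm T},\qquad B=e_0e_0^*.$$

The only feasible solution is $e_0e_0^*$, so $d^*=1$.

Suppose that $g$ is bounded. Since $y^i_2=0$, induction on $i$ with (2) shows that $e_j^*U_ie_j$ and $e_j^*W_ie_j$ tend to zero as $j\to\infty$. The first constraint then forces $c^{\mathrm T}y=y_2\ge0$. So a gap remains for every $r$.

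With unbounded $g$, the value $-1$ is attained at $r=1$, by $U_1=A_1$, $W_1=(I-B)/2$, $g_j=j/4$ and $y=(0,-1)^{\mathrm T}$.

## 3 Regularization

The argument of this section is known in substance [10, 13]; see also [11]. We give it in the form needed later. It rests on the following criterion [13, Theorem 2], valid for any convex cone $\mathcal C\subseteq\mathbb R^m$, closed or not:

$$c\in\operatorname{rel}\mathcal C\iff c\in\operatorname{span}\mathcal C\ \text{ and }\ c^{\mathrm T}y>0\text{ for all }y\in\mathcal C^*\setminus\mathcal C^\perp. \tag{3}$$

For a closed subspace $N$ with projection $P$, define

$$\mathcal C(N):=\{(A_l\bullet S)_{l\le m}\mid S\in\mathcal T_+\text{ is carried by }N\}.$$

By (1),

$$\mathcal C(N)^*=\{y\mid A(y)\in\mathcal K(N)\},\qquad \mathcal C(N)^\perp=\{y\mid PA(y)P=0\}.$$

Start from $N_0=\mathcal H$. Write $P_k$ for the projection onto $N_k$, and $Q_k=I-P_k$. At step $k$, choose if possible a vector

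$$\bar y^k\in\mathcal C(N_{k-1})^*\setminus\mathcal C(N_{k-1})^\perp\quad\text{with}\quad c^{\mathrm T}\bar y^k=0,$$

and put

$$X_k=P_{k-1}A(\bar y^k)P_{k-1},\qquad N_k=N_{k-1}\cap\operatorname{Ker}X_k.$$

Stop when there is no such vector. The process does not involve $B$. The cones $\mathcal K(N_k)$ play the role of the regularized cones of [13].

**Lemma 4** *The process stops after $\kappa\le\min\{\dim\operatorname{Ker}c^{\mathrm T},\dim\mathcal H\}$ steps.*

**Proof:** The subspace $\mathcal C(N_{k-1})^\perp$ contains $\bar y^1,\dots,\bar y^{k-1}$ but not $\bar y^k$. These vectors of $\operatorname{Ker}c^{\mathrm T}$ are therefore independent. Moreover $N_k\subsetneq N_{k-1}$, because $X_k\ne0$. □

**Theorem 1** *Let $N=N_\kappa$.*

1. *Every feasible solution of (D) is carried by $N$.*
2. *If (D) is feasible, then $c\in\operatorname{rel}\mathcal C(N)$. It is infeasible if and only if some $y$ satisfies $A(y)\in\mathcal K(N)$ and $c^{\mathrm T}y=-1$.*
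3. *If $d^*$ is finite, then some $y$ satisfies $B+A(y)\in\mathcal K(N)$ and $c^{\mathrm T}y=-d^*$.*

**Proof:** A feasible $S$ has $A(\bar y^k)\bullet S=0$ for all $k$, so part 1 follows from Lemma 1.

Put $\mathcal C=\mathcal C(N)$. If some $y\in\mathcal C^*$ has $c^{\mathrm T}y<0$, then $c\notin\mathcal C$, and (D) is infeasible by part 1. Otherwise $c$ is nonnegative on $\mathcal C^*$. It then vanishes on $\mathcal C^\perp$, so $c\in\operatorname{span}\mathcal C$. The stopping rule and (3) give $c\in\operatorname{rel}\mathcal C$, and (D) is feasible. This proves part 2.

For part 3, let $v(c')$ be the infimum of $B\bullet S$ over all $S\in\mathcal T_+$ carried by $N$ with $(A_l\bullet S)_l=c'$. The function $v$ is convex, its effective domain is $\mathcal C$, and $v(c)=d^*$. A convex function that is finite at a relative interior point of its domain is proper and has a subgradient there [21, Theorems 7.2 and 23.4]. Call this subgradient $-y$. Then

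$$(B+A(y))\bullet S\ge d^*+c^{\mathrm T}y\qquad\text{for all }S\in\mathcal T_+\text{ carried by }N.$$

Scaling $S$ yields $B+A(y)\in\mathcal K(N)$ and $d^*+c^{\mathrm T}y\le0$. The reverse inequality follows by pairing $B+A(y)$ with feasible solutions and using part 1. □

## 4 Explicit regularization of semidefinite programs

We now describe $\mathcal K(N_\kappa)$ by level constraints. The first lemma is the mechanism used for matrices; compare [13, Lemma 15].

**Lemma 5** *Let $Q=I-P$ be a projection, and let $U\succeq\delta Q$ with $\delta>0$. If $V$ is bounded and self-adjoint with $PVP=0$, then there is an admissible triple $(U,W,g)$ with $W+W^*=V$.*

**Proof:** Put $W=QV-\frac12QVQ$. Then $W+W^*=V-PVP=V$ and $W=QW$. With $g_j=\|W\|^2/\delta$ for all $j$, the block form at $(u,v)$ is at least

$$\delta\|Qu\|^2-2\|Qu\|\,\|W\|\,\|v\|+\|W\|^2\|v\|^2/\delta\ \ge\ 0.\qquad□$$

If $Q$ projects onto the closure of $\operatorname{Img}U$, the hypothesis $U\succeq\delta Q$ says that $\operatorname{Img}U$ is closed. This is automatic only in finite dimension. One could try placing the unbounded inverse of $U$ in the lower right block. Its domain, however, varies with the unknown $U$, so this does not give a convex program. The next lemma closes the image while keeping the basis fixed.

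**Lemma 6** *Let $U\succeq0$ be bounded, and let $Q$ project onto the closure of $\operatorname{Img}U$. There is an admissible triple $(U,T,g)$ with $T+T^*\succeq Q$ and $\|T\|\le3/2$.*

**Proof:** First let $J\subseteq\{1,2,\dots\}$. Apply the Gram–Schmidt process to the vectors $Qe_j$, omitting dependent ones. This gives an orthonormal basis $f_1,f_2,\dots$ of $\operatorname{Img}Q$, possibly finite or empty, such that each $Qe_j$ is a *finite* combination of the $f_n$. Choose $h_n$ with $\|Uh_n-f_n\|\le2^{-n-1}$, and set

$$T=Q+\sum_n(Uh_n-f_n)f_n^*.$$

Then $T=QTQ$ and $\|T-Q\|\le1/2$. Hence $T+T^*\succeq Q$ and $\|T\|\le3/2$.

Since $Tf_n=Uh_n$ and $Te_j=TQe_j$, there are vectors $x_j$ with $Te_j=Ux_j$. Put $g_j=2^j\,x_j^*Ux_j$. For finitely supported $v=\sum_jv_je_j$, let $x=\sum_jv_jx_j$. Then $Tv=Ux$, and the Cauchy–Schwarz inequality gives

$$x^*Ux\le\Big(\sum_j|v_j|\,\|U^{1/2}x_j\|\Big)^2\le\sum_jg_j|v_j|^2.$$

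Consequently,

$$u^*Uu+2\operatorname{Re}u^*Tv+\sum_jg_j|v_j|^2\ \ge\ (u+x)^*U(u+x)\ \ge\ 0,$$

so the triple is admissible.

For general $J$, join $j$ and $j'$ whenever $e_j^*Ue_{j'}\ne0$. Each index has countably many neighbors, so the connected components are countable. Both $U$ and $Q$ are block diagonal over these components. Apply the construction to each block and take the direct sum, which has norm at most $3/2$. □

Let $\mathcal W_r$ be the set of operators $W_r+W_r^*$ arising from solutions of the level constraints of $(R_r)$, with $\mathcal W_0=\{0\}$. Inserting a zero level at the start shows that $\mathcal W_r\subseteq\mathcal W_{r+1}$. Let $\mathcal V_k$ be the space of bounded self-adjoint $V$ with $P_kVP_k=0$.

**Lemma 7** *Let $1\le k\le\kappa$ and suppose that $\mathcal V_{k-1}\subseteq\mathcal W_r$. Then $\mathcal V_k\subseteq\mathcal W_{r+2}$. If $\operatorname{Img}X_k$ is closed, then $\mathcal V_k\subseteq\mathcal W_{r+1}$.*

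**Proof:** The operator $U=Q_{k-1}+X_k$ is positive semidefinite with kernel $N_k$. Moreover $U-A(\bar y^k)\in\mathcal V_{k-1}$. So the first $r$ levels can be chosen such that $y^{r+1}=\bar y^k$ gives $U_{r+1}=U$.

If $\operatorname{Img}X_k$ is closed, then so is $\operatorname{Img}U$, and $U\succeq\delta Q_k$ for some $\delta>0$. Lemma 5 then produces any $V\in\mathcal V_k$ at level $r+1$.

In general, take $W_{r+1}=T$ from Lemma 6, and $y^{r+2}=0$. Then $U_{r+2}=T+T^*\succeq Q_k$, and Lemma 5 produces $V$ at level $r+2$.

In both cases, the pointwise maximum of the finitely many vectors $g$ serves all levels. □

Let $\nu\le\kappa$ be the number of steps at which $\operatorname{Img}X_k$ is not closed. Combining Theorem 1 with Lemma 7 gives our main result.

**Theorem 2 (Exact duality)** *Consider (D), with $m$ equations and bounded self-adjoint data on any Hilbert space. Let $r\ge\kappa+\nu$. In particular, one may take any $r\ge2(m-1)$ if $c\ne0$, and any $r\ge2m$ if $c=0$.*

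1. *Program (D) is infeasible if and only if $(R_r)$, with $B$ replaced by $0$, has a feasible solution with $c^{\mathrm T}y=-1$. In that case $(R_r)$ is infeasible or unbounded.*
2. *If $d^*$ is finite, then $(R_r)$ has optimal value $-d^*$, and this value is attained.*
3. *If $d^*=-\infty$, then $(R_r)$ is infeasible.*

**Proof:** Since $\mathcal V_0=\mathcal W_0=\{0\}$, Lemma 7 yields $\mathcal V_\kappa\subseteq\mathcal W_r$. For $X\in\mathcal K(N_\kappa)$, the operator $V=P_\kappa XP_\kappa-X$ lies in $\mathcal V_\kappa$ and satisfies $X+V\succeq0$. Thus the vectors $y$ in parts 2 and 3 of Theorem 1 extend to feasible solutions of $(R_r)$, with data $0$ and $B$ respectively.

Lemma 3 gives the converse in part 1, optimality in part 2, and part 3. Nonnegative multiples of the certificate in part 1 can be added to any feasible solution of $(R_r)$, which proves the last claim of part 1. The stated values of $r$ follow from Lemma 4. □

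**Remark 1** If $\dim\mathcal H=n<\infty$, then $\nu=0$ and $\kappa\le\min\{n,m\}$. Choose $\beta>0$ with all $g_j\le\beta$. Put $\lambda_{r+1}=1$ and $\lambda_i=\beta\lambda_{i+1}^2$, and multiply $y^i,U_i,W_{i-1}$ by $\lambda_i$. The block constraints then hold with $I$ in place of $\operatorname{Diag}(g)$. Theorem 2 therefore contains Ramana's theorem together with the bound of [13].

The doubling of the number of levels is unavoidable for $(R_r)$.

**Theorem 3** *For every $m\ge2$ there is an infeasible program (D) on a separable space, with $c\ne0$ and $B=0$, such that every feasible solution of $(R_r)$ with $r<2(m-1)$ has $c^{\mathrm T}y=0$.*

**Proof:** Let $\mathcal H=\operatorname{span}\{e_0\}\oplus E_1\oplus\dots\oplus E_{m-1}$, where each $E_l$ is a copy of $\ell^2$ spanned by basis vectors. Let $D_l$ act as $\operatorname{Diag}(1/n^2)_{n\ge1}$ on $E_l$ and as zero elsewhere. Let $f_l=(1/n)_{n\ge1}\in E_l$ and $F_l=f_le_0^*+e_0f_l^*$. Take

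$$A_1=D_1,\qquad A_l=D_l+F_{l-1}\ \ (1<l<m),\qquad A_m=F_{m-1},\qquad c=(0,\dots,0,1)^{\mathrm T}.$$

The first $m-1$ equations force the vectors $s_n$ of (1) to be orthogonal to $E_1,\dots,E_{m-1}$ in turn. Then $A_m\bullet S=0$, so (D) is infeasible.

Consider a feasible solution of $(R_r)$. Put $U_0=0$, $y^{r+1}=y$ and $U_{r+1}=A(y)+W_r+W_r^*$. All $U_i$ are positive semidefinite, and the conclusions of Lemma 2 hold trivially for $U_0,W_0$. Below, $1\le i\le r+1$.

If $U_{i-1}e_0=0$, then $W_{i-1}^*e_0=0$, so $e_0^*U_ie_0=0$ and $U_ie_0=0$. By induction this holds for all $i$, and it means that

$$W_{i-1}e_0=-\sum_{l<m}y^i_{l+1}f_l.$$

Inequality (2) now gives

$$|y^i_{l+1}|^2\,|u^*f_l|^2\le g_0\,u^*U_{i-1}u\qquad\text{for }u\in E_l. \tag{4}$$

We use two consequences, for $l<m$.

(a) *If the form of $U_{i-1}$ on $E_l$ is a multiple of that of $D_l$, then $y^i_{l+1}=0$.* Indeed, $u=(1,2,\dots,p,0,\dots)\in E_l$ has $u^*f_l=u^*D_lu=p$. Let $p\to\infty$ in (4).

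(b) *If $U_{i-1}$ vanishes on $E_l$, then the form of $U_i$ on $E_l$ is that of $y^i_lD_l$.* Indeed, $W_{i-1}^*$ vanishes on $E_l$ by Lemma 2.

We claim that $y^i_l=0$ whenever $i\le2l-2$. For $l=1$ there is nothing to prove. Assume the claim for some $l<m$. By (b) and induction on $i$, the operator $U_i$ vanishes on $E_l$ for $i\le2l-2$, and its form there is a multiple of that of $D_l$ for $i\le2l-1$. By (a), $y^i_{l+1}=0$ for $i\le2l$. This proves the claim.

If $r+1\le2m-2$, we conclude that $c^{\mathrm T}y=y^{r+1}_m=0$. □

## 5 Characterization of feasibility

Example 2 and Theorem 3 concern one particular dual. We now derive limits that apply to other duals as well.

Let $\mathcal H=\ell^2(\mathbb N)$. Let $\mathcal D_m$ be the set of $m$-tuples $A=(A_1,\dots,A_m)$ of self-adjoint operators of norm at most one. In the strong operator topology this is a Polish space. Operator multiplication is jointly continuous on bounded sets in that topology. Let $\mathcal F_m\subseteq\mathcal D_m$ consist of the tuples for which (D) is feasible with $c=(0,\dots,0,1)^{\mathrm T}$. Any system with $c\ne0$ takes this form after row operations and scaling.

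We recall the Borel classes of a metrizable space [7, Section 22]. The class $\Sigma^0_1$ consists of the open sets, $\Pi^0_k$ of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ of the countable unions of $\Pi^0_k$ sets. Put $\Delta^0_k=\Sigma^0_k\cap\Pi^0_k$. Finite Boolean combinations of $\Pi^0_k$ sets lie in $\Delta^0_{k+1}$. On the Cantor space $\Omega=\{0,1\}^{\mathbb N}$, we have $\Sigma^0_k\ne\Pi^0_k$ for every $k$. A $\Sigma^0_k$ set is *complete* if every $\Sigma^0_k$ subset of $\Omega$ is a continuous preimage of it.

Call a map between metrizable spaces a *limit step* if preimages of open sets are $\Sigma^0_2$. By induction, preimages of $\Sigma^0_k$ sets are then $\Sigma^0_{k+1}$. A pointwise limit $\Theta$ of continuous maps $\Theta_n$ is a limit step, because for open $O$,

$$\Theta^{-1}(O)=\bigcup_{p,n}\ \bigcap_{n'\ge n}\{x\mid\operatorname{dist}(\Theta_{n'}(x),O^{\mathrm c})\ge1/p\}.$$

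A regularization step selects a vector and then computes a kernel. To perform both in one limit step, we use the selection argument of the low basis theorem of Jockusch and Soare [6].

**Lemma 8** *Let $\mathcal G$ be metrizable and $\mathcal Y$ compact metrizable. Let $C,C_1,C_2,\dots$ be closed subsets of $\mathcal G\times\mathcal Y$, where $C$ projects onto $\mathcal G$. There is a map $\sigma:\mathcal G\to\mathcal Y$ with graph in $C$ such that every set $\{x\mid(x,\sigma(x))\in C_n\}$ is $\Delta^0_2$.*

**Proof:** Fix $x$ and examine $n=1,2,\dots$ in order. Accept $n$ if some point $(x,\eta)$ lies in $C$, in $C_n$, and in all previously accepted sets. By compactness we can choose $(x,\sigma(x))$ in $C$ and in all accepted sets. This point lies in $C_n$ if and only if $n$ was accepted.

Acceptance of $n$ depends only on the membership of $x$ in the projections of the sets $C\cap\bigcap_{i\in L}C_i$, for $L\subseteq\{1,\dots,n\}$. These finitely many projections are closed, since $\mathcal Y$ is compact. □

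**Lemma 9** *For $m\ge2$ there is a limit step $\Psi:\mathcal D_m\to\mathcal D_{m-1}$ with $\mathcal F_m=\Psi^{-1}(\mathcal F_{m-1})$.*

**Proof:** Let $\mathcal Y$ be the compact set of pairs $(p,y)$ with $p\in\{1,\dots,m-1\}$, $y\in[-1,1]^m$, $y_m=0$ and $|y_p|=1$. The set $C=\{(A,p,y)\in\mathcal D_m\times\mathcal Y\mid A(y)\succeq0\}$ is closed, and so is its projection $\mathcal G\subseteq\mathcal D_m$.

Outside $\mathcal G$, regularization stops with $\kappa=0$. By Theorem 1, $\mathcal F_m\setminus\mathcal G$ consists of those $A$ for which no unit vector $y$ satisfies $y_m\le0$ and $A(y)\succeq0$. This set is open. Put $\Psi=(0,\dots,0,I)$ there, and $\Psi=0$ on the rest of $\mathcal D_m\setminus\mathcal G$. Both pieces are $\Delta^0_2$.

For $(A,p,y)\in C$, let $P$ project onto $\operatorname{Ker}A(y)$, and define

$$\Phi(A,p,y)=(PA_lP)_{l\ne p}\in\mathcal D_{m-1}.$$

If $S$ is feasible for $A$, then $S=PSP$ by Lemma 1, so $S$ is feasible for $\Phi(A,p,y)$. Conversely, let $S$ be feasible for $\Phi(A,p,y)$. Then $PSP$ satisfies the equations of $A$ with $l\ne p$. It satisfies the remaining one because $A(y)\bullet PSP=0$, $y_m=0$ and $y_p\ne0$. Hence $A\in\mathcal F_m$ if and only if $\Phi(A,p,y)\in\mathcal F_{m-1}$.

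The contractions $(I-A(y)/m)^n$ converge strongly to $P$. So $\Phi$ is a pointwise limit of continuous maps on $C$. For each $O$ in a countable base of $\mathcal D_{m-1}$, write $\Phi^{-1}(O)$ as a countable union of closed sets, and list all these sets as $C_1,C_2,\dots$. Take $\sigma$ from Lemma 8, and put $\Psi(A)=\Phi(A,\sigma(A))$ on $\mathcal G$. Then $\Psi^{-1}(O)\cap\mathcal G$ is a countable union of $\Delta^0_2$ sets. Thus $\Psi$ is a limit step. □

For the lower bound we show that one equation can encode one quantifier. A *family of class $k$* in a separable Hilbert space $E$ is a family of subspaces

$$N(z)=\{x\in E\mid\phi_i^*x=0\text{ for all }i\text{ with }z\in Z_i\},\qquad z\in\Omega, \tag{5}$$

given by vectors $\phi_i\in E$ and $\Sigma^0_k$ sets $Z_i\subseteq\Omega$, $i\in\mathbb N$. The family does not change if $Z_i$ is written as a countable union and $\phi_i$ is repeated for each piece. After any such splitting, we can rescale so that $\sum_i\|\phi_i\|^2\le1$.

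**Lemma 10** *Let $N$ be a family of class $k+1$ in $E$, where $k\ge1$. There are a family $N'$ of class $k$ in $E'=E\oplus\ell^2(\mathbb N^2)$ and a self-adjoint contraction $X$ on $E'$, independent of $z$, with the following properties. For each $z$, the operator $X$ is nonnegative on $N'(z)$, and the projection $E'\to E$ maps $N'(z)[X]$ bijectively onto $N(z)$.*

**Proof:** We may assume that all $Z_i$ are $\Pi^0_k$ and that $\sum_i\|\phi_i\|^2\le1$. Write $\Omega\setminus Z_i$ as a disjoint union of $\Delta^0_k$ sets $Y_{in}$, $n\in\mathbb N$. To obtain them, express it as a union of clopen sets if $k=1$, or of $\Pi^0_{k-1}$ sets if $k>1$, and take successive differences.

Let $N'(z)$ consist of the pairs $(x,t)$ with

$$t_{in}=\phi_i^*x\ \text{ if }z\in Y_{in},\qquad t_{in}=0\ \text{ if }z\notin Y_{in}.$$

Both $Y_{in}$ and its complement are $\Sigma^0_k$, so this family has class $k$. Each $x\in E$ determines exactly one $t$. By disjointness,

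$$\|t\|^2=\sum_{i:\,z\notin Z_i}|\phi_i^*x|^2<\infty.$$

Take $X=\big(\sum_i\phi_i\phi_i^*\big)\oplus(-I)$. Its quadratic form at $(x,t)\in N'(z)$ is

$$\sum_i|\phi_i^*x|^2-\|t\|^2=\sum_{i:\,z\in Z_i}|\phi_i^*x|^2.$$

This is nonnegative, and it vanishes exactly when $x\in N(z)$. □

**Theorem 4** *For every $m\ge1$, the set $\mathcal F_m$ is $\Sigma^0_m$-complete. For $m\ge2$, each reduction can be chosen with $A_m=I$, with $A_2,\dots,A_{m-1}$ constant, and with $A_1\in\mathcal T_+$ varying continuously in trace norm.*

**Proof:** The set $\mathcal F_1=\{A_1\mid u^*A_1u>0\text{ for some }u\}$ is open. Lemma 9 and induction show that $\mathcal F_m$ is $\Sigma^0_m$.

Let $Z\subseteq\Omega$ be $\Sigma^0_m$. For $m=1$, the map $z\mapsto\min\{1,\operatorname{dist}(z,\Omega\setminus Z)\}\,I$ is a reduction. Let $m\ge2$. For $k=m-1,\dots,1$ we construct a family $M_k$ of class $k$ in some separable space, and constant self-adjoint contractions $A_{k+1},\dots,A_{m-1}$ on that space, such that for every $z$:

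- for $l=k+1,\dots,m-1$ in turn, $A_l$ is nonnegative on $M_{l-1}(z)$, where $M_l(z):=M_{l-1}(z)[A_l]$;
- $M_{m-1}(z)\ne\{0\}$ if and only if $z\in Z$.

For $k=m-1$, write $Z=\bigcup_i(\Omega\setminus Z_i)$ with $Z_i\in\Sigma^0_{m-1}$, and take $\phi_i=e_i\in\ell^2$ in (5).

To pass from $k+1$ to $k$, apply Lemma 10 to $M_{k+1}$. Put $M_k=N'$ and $A_{k+1}=X$, and extend the previous operators by zero on the new summand. For every $l\ge k+1$, the new space $M_l(z)$ projects bijectively onto the old one, and the forms of the previous operators are preserved. Both properties therefore persist.

At $k=1$ we may assume that the sets $Z_i$ in (5) are clopen and that $\sum_i\|\phi_i\|^2\le1$. Put

$$A_1(z)=\sum_{i:\,z\in Z_i}\phi_i\phi_i^*,\qquad A_m=I.$$

The series converges uniformly in trace norm, so $A_1$ is continuous. Also $A_1(z)$ is a positive semidefinite contraction with kernel $M_1(z)$.

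By repeated use of Lemma 1, a feasible $S$ is carried by $M_{m-1}(z)$. Since $\operatorname{tr}S=1$, this space is nonzero. Conversely, a unit vector $x\in M_{m-1}(z)$ gives the feasible solution $xx^*$. After identifying the underlying space with $\ell^2$, we conclude that the tuple lies in $\mathcal F_m$ exactly when $z\in Z$. □

**Corollary 1** *Let $m\ge2$, and let $\Theta:\mathcal D_m\to\mathcal E$ be a composition of $q\ge0$ limit steps. Let $\mathcal X$ be a union of compact sets $\mathcal X_1,\mathcal X_2,\dots$, and let $\mathcal R\subseteq\mathcal E\times\mathcal X$ meet each $\mathcal E\times\mathcal X_n$ in a closed set. If*

$$A\notin\mathcal F_m\iff(\Theta(A),w)\in\mathcal R\ \text{ for some }w\in\mathcal X,$$

*then $q\ge m-1$. This bound is attained.*

**Proof:** By compactness, the projection of $\mathcal R$ to $\mathcal E$ is $\Sigma^0_2$. Hence the complement of $\mathcal F_m$ is $\Sigma^0_{q+2}$. If $q\le m-2$, then $\mathcal F_m$ is $\Pi^0_m$. Theorem 4 would then give $\Sigma^0_m=\Pi^0_m$ on $\Omega$, which is false.

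For attainment, compose $m-1$ maps from Lemma 9 and use that the complement of $\mathcal F_1$ is closed. □

**Remark 2** Consider any finite system of linear operator inequalities and equations in finitely many real or bounded operator unknowns, with coefficients that are polynomials in the data and in fixed bounded operators. Let $\mathcal X_n$ be the ball of radius $n$ in the weak operator topology, which is compact. A term $u^*p(A)Wp'(A)v$ is jointly continuous on $\mathcal D_m\times\mathcal X_n$, so the system is closed there. Corollary 1 with $q=0$ shows that no such system characterizes infeasibility when $m\ge2$. Thus the unbounded vector $g$ in $(R_r)$ cannot be traded for further constraints of this kind.

Finally, we show that the number of equations must be finite. Let $\mathcal D_\infty$ be the Polish space of sequences $A_0,A_1,\dots$ of self-adjoint contractions, and consider the system

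$$A_0\bullet S=1,\qquad A_l\bullet S=0\ \ (l\ge1),\qquad S\in\mathcal T_+. \tag{6}$$

A projection of a Borel set along a Polish space is called *analytic*, and continuous preimages of analytic sets are analytic. We use the classical fact that the trees on $\mathbb N$ without an infinite branch do not form an analytic set [7, Section 27.A].

**Theorem 5** *There are no Polish space $\mathcal X$ and Borel set $\mathcal R\subseteq\mathcal D_\infty\times\mathcal X$ such that (6) is infeasible exactly when $(A,w)\in\mathcal R$ for some $w$. This remains true for diagonal data.*

**Proof:** Index the basis by the finite words $\omega$ over $\mathbb N$, and write $t_\omega=e_\omega^*Se_\omega$. Given a tree $\tau$ of such words, impose

$$t_\emptyset=1,\qquad \sum_nt_{\omega n}-\tfrac12t_\omega=0,\qquad \mathbf 1_{\{\omega\notin\tau\}}\,t_\omega=0\qquad\text{for all }\omega.$$

This is a diagonal system (6) that depends continuously on $\tau$. If $\tau$ has an infinite branch, take $t_\omega=2^{-|\omega|}$ along the branch and zero elsewhere. Conversely, every word with $t_\omega>0$ lies in $\tau$ and has a successor with the same property. A feasible solution therefore yields an infinite branch.

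So the system is infeasible exactly when $\tau$ has no infinite branch. The set of infeasible data is therefore not analytic. □

Table 1 summarizes the results.

| Dimension | Equations | Levels in an exact dual $(R_r)$ | Bounded $g$ suffices |
|---|---|---|---|
| $n<\infty$ | $m$ | at most $\min\{n,m-1\}$ | yes |
| infinite | $m\ge2$ | $2(m-1)$, optimal in the worst case | not in general |
| infinite, separable | countably many | no Borel exact alternative exists | no |

Table 1: Exact duality for (D) with $c\ne0$

## 6 Conclusion

Explicit exact duality for semidefinite programming does not depend on the dimension of the space, as long as the data are bounded and the equations are finite in number. Passing to infinite dimension costs one unbounded diagonal multiplier and, in the worst case, twice as many levels. On $\ell^2$, Theorem 4 gives the regularization steps a meaning independent of any formulation: each accounts for one level of the Borel hierarchy.

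The theory is not symmetric, since we have dualized the trace class program (D) and not the operator inequality (P). Also, the number $2(m-1)$ is proved optimal only for the form $(R_r)$. Other duals with unbounded unknowns might use fewer blocks.

## References

[1] E.J. Anderson and P. Nash. *Linear Programming in Infinite-Dimensional Spaces.* Wiley, 1987.

[2] J.M. Borwein and A.S. Lewis. Partially finite convex programming, Part I. *Mathematical Programming*, 57:15–48, 1992.

[3] J.M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495–530, 1981.

[4] R.J. Duffin. Infinite programs. In *Linear Inequalities and Related Systems*, pages 157–170. Princeton University Press, 1956.

[5] H. Hu. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757, 2026.

[6] C.G. Jockusch and R.I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.

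[7] A.S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[8] P.D. Khanh, V.V.H. Khoa, and T.H. Mo. Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390, 2026.

[9] G. Koßmann, R. Schwonnek, and J. Steinberg. Hierarchies for semidefinite optimization in $C^*$-algebras. arXiv:2309.13966, 2023. (Their joint numerical cone is the analogue, for all positive functionals, of the cone $\mathcal C(\mathcal H)$ in Section 3.)

[10] A.S. Lewis. Facial reduction in partially finite convex programming. *Mathematical Programming*, 65:123–138, 1994.

[11] Y. Lin, T. Liu, and B.F. Lourenço. Facial reduction for nice (and non-nice) convex programs. Optimization Online, 2025.

[12] M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167:435–480, 2018.

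[13] Z.-Q. Luo, J.F. Sturm, and S. Zhang. Duality results for conic convex programming. Report 9719/A, Econometric Institute, Erasmus University Rotterdam, 1997.

[14] H. Mousavi, S.S. Nezhadi, and H. Yuen. Nonlocal games, compression theorems, and the arithmetical hierarchy. arXiv:2110.04651, 2021.

[15] G. Pataki. Strong duality in conic linear programming: facial reduction and extended duals. arXiv:1301.7717, 2013.

[16] G. Pataki. A combinatorial approach to Ramana's exact dual for semidefinite programming. arXiv:2510.07271, 2025.

[17] I. Pólik and T. Terlaky. Exact duality for optimization over symmetric cones. Technical report, 2007.

[18] F.M. Pollack. Numerical range and convex sets. *Canadian Mathematical Bulletin*, 17(2), 1974.

[19] M.V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77:129–162, 1997.

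[20] M.V. Ramana, L. Tunçel, and H. Wolkowicz. Strong duality for semidefinite programming. *SIAM Journal on Optimization*, 7:641–662, 1997.

[21] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[22] H. Rubin and O. Wesler. A note on convexity in Euclidean $n$-space. *Proceedings of the American Mathematical Society*, 9:522–523, 1958.
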